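\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[total={6.2in,8.75in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathrm E}
\newcommand{\En}{\widehat{\mathrm E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\lk}{^{[k]}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\ENV}{_{\mathrm{ENV}}}
\newcommand{\OLS}{_{\mathrm{OLS}}}

\title{\Large\textbf{Efficient Tensor Response Regression\\ without Moment Conditions}}
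\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In regression with a tensor response, the envelope method gains efficiency by discarding the part of the response that is independent of the predictors and of the remaining part. Li and Zhang (2017) proved $\sqrt n$-consistency under four moments and efficiency under normal errors, with a separable covariance and known envelope dimensions. Under their generalized sparsity principle we remove all of these conditions. We construct a single estimator that is asymptotically normal and attains the local asymptotic minimax bound at every nondegenerate distribution of the errors and predictors. No moment and no density is assumed. The limiting covariance is explicit. It never exceeds that of the normal likelihood envelope estimator, and improves on it whenever the material error is not normal. We also estimate the envelope at a rate that adapts to the tails. This rate is $n^{-1/\alpha}$ for tail index $\alpha<2$, and it cannot be improved at any error distribution with finite Fisher information.
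\end{abstract}

\section{Introduction}

Many studies record an entire array on each subject, such as a matrix of voltages over electrodes and time, or a three-dimensional brain scan. Comparing these arrays between groups, with adjustment for covariates, is a regression with a tensor response. The errors in such regressions are often far from normal. In an autism imaging study, for example, Wang, Zhang and Mai (2023) found residual tails comparable to those of a $t$ distribution with $1.5$ degrees of freedom, which has no variance. This article asks how well a parsimonious tensor response regression can be estimated when nothing is known about the error distribution.

Three bodies of work bear on the question. The first is envelope estimation, introduced by Cook, Li and Chiaromonte (2010) and extended to tensor and matrix responses by Li and Zhang (2017) and Ding and Cook (2018). Later work treats the choice of dimension (Zhang and Mai, 2018) and replaces normality by an elliptical or tensor $t$ family (Forzani and Su, 2021; Wang and Zhang, 2024). Ma, Kang and Liu (2022) estimate the related inner envelope semiparametrically, under moment and smoothness conditions and with known dimensions. Our estimating functions have the product form that they use. The second is adaptive estimation of location and regression parameters (Stone, 1975; Bickel, 1982; Koul and Susarla, 1983), where there is no subspace to estimate. We take the use of a growing set of moment conditions from Newey (1988), and a regularized weight matrix from Carrasco and Florens (2000). The third is independent component analysis. Chen and Bickel (2006) obtain efficiency for scalar sources with finite variances and smooth densities, and our scores are block versions of theirs. We also borrow Gaussian damping (Anderson et al., 2015), Hessians of cumulant generating functions (Yeredor, 2000), and block diagonalization through the commutant (Maehara and Murota, 2011).

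In this article, we keep the linear model and the generalized sparsity principle of Li and Zhang (2017), and drop their distributional assumptions. The principle is a statement about independence, whereas the normal likelihood uses only the zero correlations that it implies. Independence of orthogonal components survives reweighting by a spherical Gaussian function, whatever the components are, and after reweighting all moments exist. We use this first to find the envelope from a system of linear equations. We then let the reweighting fade, which recovers all of the information in the sample.

We make three contributions. First, we strengthen the consistency theorem of Li and Zhang. No moments are needed, the envelope dimensions may be unknown, and the $\sqrt n$ rate is replaced by a rate that adapts to the tails, with a matching lower bound. Second, and mainly, we extend their efficiency theorem from the normal distribution to every nondegenerate distribution. This includes discrete errors, and errors whose variance or Fisher information is infinite in some directions only. Third, we give a closed form for the covariance of their likelihood estimator, show that it holds under two moments, and prove that the new estimator dominates it.

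We proceed as follows. Section~2 sets notation and recalls the normal theory. Section~3 defines the envelope without moments. Section~4 constructs the estimators and Section~5 states their properties. Section~6 gives an example and Section~7 a discussion. Proofs are collected in the Supplementary Materials at the end.

\section{Preparations}

\subsection{Notations and operations}

We use the vectorization $\vect$, the matricization $B_{(k)}$ and the mode products $\times_k$, $\bar\times_k$ of Kolda and Bader (2009). Responses lie in $\R^{r_1\times\cdots\times r_m}$, and $r=\prod_kr_k$. For $A\in\R^{r_k\times r_k}$, define the $r\times r$ matrix $A\lk$ by $\vect(Y\times_kA)=A\lk\vect(Y)$. Such matrices commute when they act on different modes.

Projections are orthogonal. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the $L^2$ norm, $\dagger$ for the Moore--Penrose inverse and $\En$ for the sample mean. The standard normal law on $\R^r$ is $\gamma$, the Schwartz space is $\cS$, and $\partial_v$ is the derivative in direction $v$. Dimensions are fixed as $n\to\infty$, and constants $c,C>0$ may depend on the true distribution.

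A random vector $Z$ in a Euclidean space is \emph{nondegenerate} if no affine hyperplane contains it almost surely. We need its variance and Fisher information in those directions where they are finite. Let $\cV=\{u:\E(u\T Z)^2<\infty\}$, let $Z^\circ$ be the centered projection of $Z$ onto $\cV$, and put $S=\E Z^\circ (Z^\circ)\T$. Following Huber (1964), we define information through test functions. Let $\cJ$ be the subspace of all $v$ for which some $\psi_v(Z)\in L^2$ satisfies
\[
\E\,\partial_vf(Z)=\E\,\psi_v(Z)f(Z)\qquad\text{for all }f\in\cS .
\]
Write $\psi_v=v\T\psi$ with $\psi$ valued in $\cJ$, and put $J=\E\psi\psi\T$. When $\cJ$ is the whole space, $Z$ has \emph{finite Fisher information}, and $\psi$ is minus the gradient of the log density.

\subsection{The normal theory tensor envelope}

Li and Zhang (2017) assume an error covariance $\Sigma=\Sigma_m\otimes\cdots\otimes\Sigma_1>0$. For a coefficient tensor $B$, their mode-$k$ envelope is the smallest reducing subspace of $\Sigma_k$ containing $\spn(B_{(k)})$. We call it the \emph{covariance envelope}. With orthonormal bases $\Gamma_k$ of this subspace and $\Gamma_{0k}$ of its complement, $\Sigma_k=\Gamma_k\Omega_k\Gamma_k\T+\Gamma_{0k}\Omega_{0k}\Gamma_{0k}\T$. Let $\widehat B\ENV$ be the global maximizer of the normal likelihood of the centered data under this structure, with the true envelope dimensions.

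Their Theorem~1 gives $\sqrt n$-consistency of the estimated projections and coefficients under finite fourth moments. Their Theorem~2 states that, for normal errors, $\widehat B\ENV$ is asymptotically normal with covariance $U\ENV\le U\OLS=\Sigma_X^{-1}\otimes\Sigma$, where $\Sigma_X$ is the predictor covariance. For known envelopes the covariance is
\[
U_\Gamma=\Sigma_X^{-1}\otimes\Gamma_m\Omega_m\Gamma_m\T\otimes\cdots\otimes\Gamma_1\Omega_1\Gamma_1\T .
\]
The matrix $U\ENV$ itself is given there only implicitly.

\section{Models}

\subsection{Tensor response linear model}

We observe $n$ independent copies of $(X,Y)$, where $X\in\R^p$ and $Y=B\bar\times_{m+1}X+\varepsilon$. With $y=\vect(Y)$, $e=\vect(\varepsilon)$ and $\beta=B_{(m+1)}\T$, our only standing assumption is
\begin{equation}\label{model}
y=\beta X+e,\qquad X\indep e,\qquad X\text{ and }e\text{ are nondegenerate}.
\end{equation}
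Any intercept is absorbed in $e$, and $\vect(\beta)=\vect(B)$. When variances exist, nondegeneracy means $\Sigma_X>0$ and $\Sigma>0$.

\subsection{Generalized sparsity principle}

A subspace of $\R^{r_k}$, with projection $P$ and $Q=I-P$, satisfies the generalized sparsity principle of Li and Zhang if
\begin{equation}\label{gsp}
Y\times_kQ\mid X\ \sim\ Y\times_kQ,\qquad Y\times_kQ\indep Y\times_kP\mid X .
\end{equation}
Distinct translates of a probability law are distinct, so the first condition says that $Q\lk\beta X$ is constant. Under \eqref{model}, therefore, \eqref{gsp} is equivalent to
\begin{equation}\label{gsp2}
Q\lk\beta=0,\qquad P\lk e\indep Q\lk e .
\end{equation}
The whole space $\R^{r_k}$ always qualifies.

\subsection{Tensor envelope}

We replace $\Sigma$ by a family of local covariances. Let $(X',e')$ be an independent copy of $(X,e)$, put $\omega=(1+|X|^2+|X'|^2)^{-1}$, and define
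\[
\Psi(u,v)=(u-v)(u-v)\T\exp\{-(|u|^2+|v|^2)/2\},\qquad M(z)=\E\{\omega\,\Psi(e-z,e'-z)\}.
\]
Consider the linear map
\[
\cL_kA=\bigl(A\lk\beta,\ A\lk M(\cdot)-M(\cdot)A\lk\bigr),\qquad A\in\R^{r_k\times r_k},
\]
with values in the Hilbert space $\R^{r\times p}\oplus L^2(\gamma;\R^{r\times r})$, whose norm we also denote by $|\cdot|$.

\begin{proposition}\label{prop:env}
Under \eqref{model} there is a smallest subspace $\cE_k$ satisfying \eqref{gsp}. If $P_k$ is its projection, then $Q_k=I-P_k$ is the point of $\ker\cL_k$ nearest to $I$ in Frobenius norm. For $a\subseteq\{1,\dots,m\}$ put $\Pi_a=\prod_{k\in a}Q_k\lk\prod_{k\notin a}P_k\lk$. Then the $2^m$ vectors $\Pi_ae$ are mutually independent, and $\beta=\Pi_\emptyset\beta$.
\end{proposition}

We call $\cE_m\otimes\cdots\otimes\cE_1$ the tensor envelope and $\Pi_\emptyset e$ the material error, and write $u_k=\dim\cE_k$. If a separable covariance exists, then $\cE_k$ reduces $\Sigma_k$ and so contains the covariance envelope. The two coincide exactly when the covariance envelope satisfies \eqref{gsp}, which is automatic for normal errors.

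Put $\xi=(X,e)\in\R^{p+r}$, and regard $\R^p$ and $\R^r$ as orthogonal subspaces of $\R^{p+r}$. Then $\xi$ is the sum of the independent orthogonal \emph{blocks} $\xi_x=X$ and $\xi_a=\Pi_ae$. Subscripts $b,c$ range over all blocks, including $x$.

\section{Estimation}

We first construct an initial estimator by convex optimization and an eigendecomposition. We then improve it in two ways, one aimed at the envelope and the other at the coefficient. Neither uses any knowledge of the $u_k$ or of the error distribution.

\subsection{Initial estimator}

Split the sample into $N=\lfloor n/2\rfloor$ disjoint pairs $(X_j,y_j)$, $(X_j',y_j')$. Let $\omega_j$ be the weight $\omega$ of pair $j$, and $\eta_j=y_j-y_j'$. Let $\bar\beta$ minimize the convex function
\[
b\mapsto N^{-1}\sum_j\omega_j\bigl\{1+|\eta_j-b(X_j-X_j')|^2\bigr\}^{1/2}.
\]
Define $\widehat\cL_k$ by replacing $\beta$ in $\cL_k$ with $\bar\beta$, and $M(z)$ with
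\[
\widehat M(z)=N^{-1}\sum_j\omega_j\Psi(y_j-\bar\beta X_j-z,\ y_j'-\bar\beta X_j'-z).
\]
Motivated by Proposition~\ref{prop:env}, compute
\begin{equation}\label{ridge}
\widehat A_k=\arg\min_A\ |\widehat\cL_kA|^2+n^{-1/2}|I-A|^2 .
\end{equation}
This is a linear system whose coefficients are explicit Gaussian integrals. Let $\widetilde P_k$ project onto the eigenspaces of $(\widehat A_k+\widehat A_k\T)/2$ with eigenvalues below $1/2$. The initial estimator of $\theta=(\beta,P_1,\dots,P_m)$ is
\[
\tilde\theta=\Bigl(\prod\nolimits_k\widetilde P_k\lk\bar\beta,\ \widetilde P_1,\dots,\widetilde P_m\Bigr).
\]

\subsection{Refined envelope estimator}

By independence, a very large observation usually has only one large block, so its direction locates the envelope accurately. To exploit this, put
\[
F_P(\eta)=\exp(-|P\lk\eta|^2/2)+\exp(-|(I-P)\lk\eta|^2/2),
\]
and let $\check P_k$ maximize
\begin{equation}\label{refine}
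N^{-1}\sum_jF_P(\eta_j)-4|P-\widetilde P_k|^2
\end{equation}
over all projections $P$ on $\R^{r_k}$.

\subsection{One-step estimator}

A \emph{direction} at $\theta$ is a tuple $h=(\Delta,A_1,\dots,A_m)$ with $\Delta=\Pi_\emptyset\Delta\in\R^{r\times p}$ and $A_k=Q_kA_kP_k$. The directions form a Euclidean space $\cH$. With $O_k=\exp(A_k-A_k\T)$ and $O(h)=\prod_kO_k\lk$, define
\[
\theta\oplus h=\bigl(O(h)(\beta+\Delta),\ O_1P_1O_1\T,\dots,O_mP_mO_m\T\bigr).
\]
The derivative of the first component at $h=0$ is $\dot\beta(h)=\Delta+\sum_kA_k\lk\beta$. The same definitions apply at $\tilde\theta$.

Let $f_1,f_2,\dots$ be the Hermite functions on $\R^{p+r}$, rescaled so that they and their derivatives up to order two are bounded by one. Their span is dense in $\cS$. Put $L=\lceil\log n\rceil$ and $w(\xi)=\exp\{-|\xi|^2/(2L^2)\}$. For a trial value $\vartheta$ of $\theta$, compute $\xi$ and its blocks from the residuals and projections of $\vartheta$. Let $\hat\zeta$ be the vector with entries
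\begin{equation}\label{zeta}
w(\xi)\{f_j(\xi_b)-\hat\mu_{bj}\}\{f_l(\xi_c)-\hat\mu_{cl}\},\qquad b\ne c,\quad j,l\le L,
\end{equation}
where $\hat\mu_{bj}=\En\{w(\xi)f_j(\xi_b)\}/\En w(\xi)$, and put $\widehat G(\vartheta)=\En\hat\zeta$.

Let $\widehat D$ be the derivative of $h\mapsto\widehat G(\tilde\theta\oplus h)$ at zero, and let $\widehat W=(\En\hat\zeta\hat\zeta\T+L^{-1}I)^{-1}$, evaluated at $\tilde\theta$. Our estimator $\widehat B$, or $\hat\beta$ in matrix form, is the coefficient in $\tilde\theta\oplus\hat h$, where
\begin{equation}\label{onestep}
\hat h=-(\widehat D\T\widehat W\widehat D)^\dagger\widehat D\T\widehat W\,\widehat G(\tilde\theta).
\end{equation}
We estimate its asymptotic covariance by $\widehat U=\widehat\Xi(\widehat D\T\widehat W\widehat D)^\dagger\widehat\Xi\T$, where $\widehat\Xi$ is the map $h\mapsto\vect\dot\beta(h)$ at $\tilde\theta$. The estimator $\widehat B$ does not use \eqref{refine}, and so involves no nonconvex optimization.

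\section{Asymptotics}

\subsection{Consistency}

We measure the error of a projection $P$ on $\R^{r_k}$ by how far it moves a new response:
\[
d_k(P)^2=\E\min\{1,\ |Y\times_k(P-P_k)|^2\}.
\]

\begin{theorem}\label{thm:rate}
Assume only \eqref{model}.
\begin{enumerate}
\item[(a)] $\tilde\theta-\theta=O_p(n^{-1/2})$. In particular, $\widetilde P_k$ has rank $u_k$ with probability tending to one.
\item[(b)] $|\check P_k-P_k|\le C\,d_k(\check P_k)=O_p(n^{-1/2})$.
\item[(c)] Suppose $e$ has finite Fisher information. For every projection $P$ of rank $u_k$ there is an orthogonal matrix $O$ such that $(X,Y\times_kO)$ satisfies \eqref{model} with mode-$k$ envelope $\spn(P)$, and the total variation distance between samples of size $n$ from $(X,Y)$ and from $(X,Y\times_kO)$ is at most $C\sqrt n\,d_k(P)$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) match. The estimator falls in a $d_k$-ball of radius of order $n^{-1/2}$, and within a smaller ball of the same order no envelope can be reliably told apart from the true one. For finite variance, $d_k(P)$ is equivalent to $|P-P_k|$. For heavier tails it is larger, and the rate improves, as it does in autoregression with infinite variance (Davis, Knight and Liu, 1992).

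\begin{corollary}\label{cor}
Let $0<\alpha<2$. If $\Pr(|Y\bar\times_kv|>t)\ge ct^{-\alpha}$ for all unit vectors $v$ and all $t\ge1$, then $\check P_k-P_k=O_p(n^{-1/\alpha})$. If also $\Pr(|Y|>t)\le Ct^{-\alpha}$, $0<u_k<r_k$, and $e$ has finite Fisher information, then no estimator has error $o_p(n^{-1/\alpha})$ uniformly over the mode-$k$ rotations of the true law.
\end{corollary}

One may wish to estimate the covariance envelope even when it violates \eqref{gsp}. With four error moments and finite $\Sigma_X$, replace $\widehat M$ in \eqref{ridge} by the least squares residual covariance; the proof of (a) then gives $\sqrt n$-consistency. For that target the number four cannot be lowered.

\begin{proposition}\label{prop:four}
Let $2\le q<4$, $m=p=1$, $r=3$ and $X\sim N(0,1)$. No estimator of the projection onto the covariance envelope is $\sqrt n$-consistent at every nondegenerate error law with mean zero and $\E|e|^q<\infty$. This holds even if $\beta=(1,1,0)\T$ and the envelope dimension are known.
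\end{proposition}

\subsection{Asymptotic normality}

Let $\cV_b,S_b,\cJ_b,J_b,\psi_b$ be the quantities of Section~2.1 for the block $\xi_b$, viewed in its own subspace. For a linear map $T$ from the subspace of block $c$ to that of block $b$, put
\[
q_{b,c}(T)=\begin{cases}\tr(T\T J_bTS_c)&\text{if }\spn(T)\subseteq\cJ_b\text{ and }\spn(T\T)\subseteq\cV_c,\\ \infty&\text{otherwise.}\end{cases}
\]
The information in direction $h$ is $\cI(h)=q_{\emptyset,x}(\Delta)+\sum_k\cI_k(A_k)$, where, with $A_a=A\lk\Pi_a$,
\begin{equation}\label{Ik}
\cI_k(A)=q_{\{k\},x}(A\lk\beta)+\sum_{a\not\ni k}\bigl\{q_{a\cup\{k\},a}(A_a)+q_{a,a\cup\{k\}}(A_a\T)-2|A_a|^2\bigr\}.
\end{equation}
Lemma~\ref{lem:info} below shows that $\cI$ is a positive definite quadratic form on the subspace $\cH_0$ where it is finite. Let $\{A_{kj}\}_j$ be an $\cI_k$-orthonormal basis of $\{A=Q_kAP_k:\cI_k(A)<\infty\}$, and define
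\begin{equation}\label{Ustar}
U_*=S_x^\dagger\otimes J_\emptyset^\dagger+\sum_{k=1}^m\sum_j\vect(B\times_kA_{kj})\vect(B\times_kA_{kj})\T .
\end{equation}
The following is our main result.

\begin{theorem}\label{thm:main}
Assume only \eqref{model}.
\begin{enumerate}
\item[(a)] $\sqrt n\,\vect(\widehat B-B)\to N(0,U_*)$ in distribution, and $\widehat U\to U_*$ in probability.
\item[(b)] For each $h\in\cH_0$ there is a path of laws $\PP_{t,h}$ through the true law that satisfy \eqref{model} and \eqref{gsp} with the coefficient $B_{t,h}$ and the projections of $\theta\oplus th$. Along these paths the error is only rotated and translated. For every estimator $B_n$ and every loss $\ell\ge0$ with closed, convex, symmetric sublevel sets,
\[
\sup_{F}\liminf_{n\to\infty}\max_{h\in F}\E_{1/\sqrt n,h}\,\ell\bigl\{\sqrt n\,\vect(B_n-B_{1/\sqrt n,h})\bigr\}\ \ge\ \int\ell\,dN(0,U_*),
\]
where $F$ ranges over finite subsets of $\cH_0$. For bounded continuous $\ell$, the estimator $\widehat B$ attains equality.
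\end{enumerate}
\end{theorem}

Thus $\widehat B$ does as well, to first order, as any procedure that knows the error distribution up to rotation and translation. In directions of infinite information the limit is degenerate and the error is $o_p(n^{-1/2})$. The matrix $\widehat U$ gives asymptotically exact $p$-values at every voxel with positive limiting variance, so the conservative substitute $U\OLS$ is not needed.

The first term of \eqref{Ustar} is the bound for a known envelope, and the second is the cost of estimating it. If $B\ne0$ and the material error has infinite variance in every direction, then the term $a=\emptyset$ in \eqref{Ik} is infinite for all $A\ne0$, and this cost vanishes.

We next compare $\widehat B$ with the likelihood estimator. Define $\Xi_k$ by $\Xi_k\vect(Z)=\vect(B\times_k\Gamma_{0k}Z\Gamma_k\T)$, and put
\[
C_k=\Gamma_k\T B_{(k)}\bigl(\Sigma_X\otimes\Sigma_m^{-1}\otimes\cdots\otimes\Sigma_{k+1}^{-1}\otimes\Sigma_{k-1}^{-1}\otimes\cdots\otimes\Sigma_1^{-1}\bigr)B_{(k)}\T\Gamma_k .
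\]

\begin{theorem}\label{thm:comp}
Assume \eqref{model} with finite $\Sigma_X$ and $\Sigma$. Then $U_*\le U\OLS$. Suppose also that $\Sigma$ is separable and that the covariance envelopes satisfy \eqref{gsp}.
\begin{enumerate}
\item[(a)] Whatever the error distribution, $\sqrt n\,\vect(\widehat B\ENV-B)\to N(0,U\ENV)$, where
\[
U\ENV=U_\Gamma+\sum_k\Xi_k\Bigl\{C_k\otimes\Omega_{0k}^{-1}+\frac r{r_k}\bigl(\Omega_k\otimes\Omega_{0k}^{-1}+\Omega_k^{-1}\otimes\Omega_{0k}-2I\bigr)\Bigr\}^{-1}\Xi_k\T
\]
and the sum is over modes with $0<u_k<r_k$.
\item[(b)] $U_*\le U\ENV\le U\OLS$. For normal errors $U_*=U\ENV$, and $U_*\ne U\ENV$ whenever the material error is not normal.
\end{enumerate}
\end{theorem}

For $m=1$, the expression in (a) is that of Cook, Li and Chiaromonte (2010).

\section{An Example}

Let $Y$ be $64\times64$ and let $X=\pm1$ with equal probability. In unknown orthonormal row and column bases, let $B$ have one entry equal to one and the others zero, and let $\varepsilon$ have independent $t_\nu$ entries. Each entry has information $j=(\nu+1)/(\nu+3)$ and, for $\nu>2$, variance $\sigma^2=\nu/(\nu-2)$. Here $u_1=u_2=1$, and
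\[
\tr U\OLS=4096\sigma^2,\qquad \tr U\ENV=127\sigma^2,\qquad \tr U_*=\frac1j+\frac{126}{j+128(j\sigma^2-1)} .
\]
The last fraction is absent for $\nu\le2$. The table evaluates these formulas; it is not a simulation.
\begin{center}
\begin{tabular}{lcccc}
\hline
&normal&$t_5$&$t_3$&Cauchy\\ \hline
$\tr U\OLS$&4096&6827&12288&--\\
$\tr U\ENV$&127&212&381&--\\
$\tr U_*$&127&5.18&2.48&2\\ \hline
\end{tabular}
\end{center}
Most of the gain comes from estimating the envelope better. A spherical covariance carries no information about the bases, whereas every fiber of a nonnormal error does. In the Cauchy case, Corollary~\ref{cor} gives $\check P_k-P_k=O_p(n^{-1})$.

\section{Discussion}

The generalized sparsity principle alone supports a full efficiency theory for tensor response regression. Among error distributions with a given covariance and envelope, the normal is least favorable.

The results have three limits. First, they hold at each fixed distribution and in fixed dimension, and we give no guarantee on the sample size at which the gains in Section~6 appear. Second, they rely on the independence in \eqref{gsp}. For nonnormal elliptical errors, uncorrelated blocks are dependent. Theorems~\ref{thm:rate} and~\ref{thm:main} still hold, but for a larger envelope, and we claim no improvement over methods designed for that family. Third, when the Fisher information is infinite, rates faster than that in Theorem~\ref{thm:rate}(b) may be possible, and we do not determine them.

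\section*{Supplementary Materials}

\subsection*{S.1\quad Proof of Proposition~\ref{prop:env}}

The function $\Lambda(z)=\log\E\exp(z\T e-|e|^2/2)$ is finite and smooth, and $M(z)$ is a positive multiple of $\nabla^2\Lambda(z)$. A projection $\Pi$ on $\R^r$ commutes with all these Hessians if and only if $\Lambda(z)+\Lambda(0)=\Lambda(\Pi z)+\Lambda(z-\Pi z)$ for all $z$. This says that the law of $e$, reweighted by $\exp(-|e|^2/2)$, has a factorizing moment generating function. The weight factorizes as well, so
\begin{equation}\label{comm}
\Pi e\indep(I-\Pi)e\iff\Pi\text{ commutes with every }M(z).
\end{equation}
Hence $P$ satisfies \eqref{gsp2} if and only if $I-P\in\ker\cL_k$.

Let $\cE_k=\bigcap_{A\in\ker\cL_k}\ker A$, with projection $P_k$. Then $\spn(P_k\lk)=\bigcap_A\ker A\lk$. This space contains $\spn(\beta)$ and is invariant under each symmetric matrix $M(z)$, so $P_k$ satisfies \eqref{gsp2}. If $P$ also satisfies \eqref{gsp2}, then $\cE_k\subseteq\ker(I-P)$, which proves minimality. Every $A\in\ker\cL_k$ has $AP_k=0$, so $I-Q_k=P_k$ is orthogonal to $\ker\cL_k$, while $Q_k\in\ker\cL_k$. Finally, each $\Pi_a$ commutes with every $M(z)$. By \eqref{comm}, each $\Pi_ae$ is independent of all the others jointly, which gives mutual independence. \qed

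\subsection*{S.2\quad Three lemmas}

Our laws need not have densities, so we use the Hilbert space spanned by the expressions $g\sqrt{\PP}$, $g\in L^2(\PP)$. Its inner product is $\langle g\sqrt\PP,g'\sqrt{\PP'}\rangle=\int gg'\sqrt{pp'}\,d\lambda$, for densities $p,p'$ under any dominating measure $\lambda$. An invertible affine map acts unitarily on this space by transport. Write $H(\PP,\PP')=\|\sqrt\PP-\sqrt{\PP'}\|_2$.

\begin{lemma}\label{lem:flow}
Let $\Phi_t$ be the flow of an affine vector field $V$, and let $Z\sim\PP$. Suppose $s\in L^2(\PP)$ satisfies $\E\partial_VF(Z)=\E s(Z)F(Z)$ for all $F\in\cS$. Then the law $\PP_t$ of $\Phi_t(Z)$ satisfies
\[
H(\PP_t,\PP)\le|t|\,\|s\|_2/2,\qquad t^{-1}(\sqrt{\PP_t}-\sqrt\PP)\to s\sqrt\PP/2\quad(t\to0).
\]
The unitary maps $U_t$ induced by $\Phi_t$ satisfy $U_t(g\sqrt\PP)\to g\sqrt\PP$ for all $g\in L^2(\PP)$.
\end{lemma}

\begin{proof}
The hypothesis applied to $F\circ\Phi_u$ gives
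\[
\E F(\Phi_tZ)-\E F(Z)=\int_0^t\E\{sF(\Phi_uZ)\}\,du .
\]
Both sides are integrals of $F$ against finite signed measures, so the identity extends to indicators. For a finite partition $\{E_j\}$, the functions $p_j(t)=\PP_t(E_j)$ are therefore Lipschitz, with $p_j'(t)^2\le p_j(t)\E\{s^21_{E_j}(\Phi_tZ)\}$ almost everywhere. For $\delta>0$ the curve $(\sqrt{p_j(t)+\delta})_j$ thus has speed at most $\|s\|_2/2$. Let $\delta\to0$ and take the supremum over partitions to obtain the bound on $H$.

Put $\rho_t=(\sqrt{\PP_t}-\sqrt\PP)/t$, so that $\|\rho_t\|_2\le\|s\|_2/2$. For $F\in\cS$,
\[
2\langle\rho_t,F\sqrt\PP\rangle+t\langle\rho_t,F\rho_t\rangle=t^{-1}\{\E F(\Phi_tZ)-\E F(Z)\}\to\E sF .
\]
By density, $\langle\rho_t,s\sqrt\PP\rangle\to\|s\|_2^2/2$. Expanding the square now gives $\|\rho_t-s\sqrt\PP/2\|_2\to0$. The last claim holds for $g\in\cS$, since $g\circ\Phi_{-t}\to g$ uniformly, and extends by density.
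\end{proof}

For a nondegenerate $Z$, let $\cS_0=\{f\in\cS:\E f(Z)=0\}$, which is dense among the centered elements of $L^2$. Put $\kappa(f)=\E\{Zf(Z)\}$ and $\delta(f)=\E\nabla f(Z)$. Part (c) of the next lemma says that infinite variance and infinite information cannot cancel.

\begin{lemma}\label{lem:score}
\begin{enumerate}
\item[(a)] $\E\psi=0$, and $\E(u\T Z^\circ\psi_v)=u\T v$ for $u\in\cV$, $v\in\cJ$. The matrices $S$ and $J$ are positive definite on $\cV$ and $\cJ$, respectively.
\item[(b)] Each of $\kappa$ and $\delta$ maps $\cS_0$ onto the whole space.
\item[(c)] If $|u\T\kappa(f)+v\T\delta(f)|\le C\|f(Z)\|_2$ on $\cS_0$, then $u\in\cV$ and $v\in\cJ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi_R(z)=\exp(-|z|^2/R^2)$ and $g_R(z)=u\T z\,\chi_R(z)^2$. As $R\to\infty$, we have $\partial_v\chi_R\to0$ and $\partial_vg_R\to u\T v$, both boundedly. Testing with these functions gives the two identities in (a).

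If $u\T\kappa$ vanishes on $\cS_0$, then for some constant $t$ we have $\E\{(u\T Z-t)f(Z)\}=0$ on $\cS$. Thus $u\T Z$ is constant and $u=0$. If $v\T\delta$ vanishes on $\cS_0$, then $\E\partial_vf=t\,\E f$ on $\cS$, and $f=\chi_R$ shows that $t=0$. Then $\E\chi_1(Z+\tau v)$ is constant in $\tau$, which forces $v=0$. This proves (b). It also shows that $\psi_v=0$ only for $v=0$, so $J$ is positive definite on $\cJ$. The claim for $S$ is nondegeneracy.

For (c), the Riesz theorem gives $s\in L^2$ with $u\T\kappa(f)+v\T\delta(f)=\E sf$ on $\cS_0$. After a constant is added to $s$, this holds on $\cS$. Taking $f=g_R$ shows that $a_R=\E\{(u\T Z)^2\chi_R(Z)^2\}$ satisfies $a_R\le C+\|s\|_2a_R^{1/2}$. So $a_R$ is bounded and $u\in\cV$. Then $\psi_v=s-u\T Z$ shows that $v\in\cJ$.
\end{proof}

For $h\in\cH$ put $K=\sum_k(A_k-A_k\T)\lk$, so that $\dot\beta(h)=\Delta+K\beta$. Define a linear map $T=T_h$ on $\R^{p+r}$ by $T\xi=(0,\ Ke+\dot\beta(h)X)$. Let $T_{bc}$ be its part from block $c$ to block $b$. The only parts that can be nonzero are
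\[
T_{\emptyset,x}=\Delta,\qquad T_{\{k\},x}=A_k\lk\beta,\qquad T_{a\cup\{k\},a}=A_k\lk\Pi_a=-T_{a,a\cup\{k\}}\T\quad(k\notin a).
\]
In particular $T_{bb}=0$, each pair of blocks involves at most one of $\Delta,A_1,\dots,A_m$, and
\begin{equation}\label{Isum}
\cI(h)=\sum_{b\ne c}\{q_{b,c}(T_{bc})+\tr(T_{bc}T_{cb})\}.
\end{equation}
For $h\in\cH_0$ the vector $T\xi$ is square integrable. Put $\nu=\E T\xi$ and
\[
s_h=\sum_{b\ne c}\psi_b\T T_{bc}\,\xi_c^\circ .
\]
A \emph{test sum} is a finite formal sum $F$ of products $f(\xi_b)g(\xi_c)$, where $b\ne c$ and $f,g$ are centered Schwartz functions of their blocks. For any $h\in\cH$, let $\lambda_h(F)$ be the corresponding sum of the terms
\[
\delta(f)\T T_{bc}\,\kappa(g)+\delta(g)\T T_{cb}\,\kappa(f).
\]

\begin{lemma}\label{lem:info}
\begin{enumerate}
\item[(a)] For $h\in\cH_0$, $\E s_h^2=\cI(h)$, and $\E\{s_hF(\xi)\}=\E\,\partial_{T\xi-\nu}F(\xi)$ for all $F\in\cS$.
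\item[(b)] $\cI(h)>0$ for $h\ne0$.
\item[(c)] For every $h\in\cH$, $\cI(h)=\sup_F\{2\lambda_h(F)-\E F^2\}$, the supremum being over test sums.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Terms of $s_h$ from different unordered pairs are orthogonal, because their product has a centered factor independent of the rest. Within a pair, independence and Lemma~\ref{lem:score}(a) give
\[
\E(\psi_b\T T_{bc}\xi_c^\circ)^2=q_{b,c}(T_{bc}),\qquad \E(\psi_b\T T_{bc}\xi_c^\circ)(\psi_c\T T_{cb}\xi_b^\circ)=\tr(T_{bc}T_{cb}).
\]
So $\E s_h^2$ equals \eqref{Isum}. Given the other blocks, block $b$ of $T\xi-\nu$ is the fixed vector $\sum_cT_{bc}\xi_c^\circ\in\cJ_b$. Apply the definition of $\psi_b$ conditionally and sum over $b$.

(b) Suppose $\cI(h)=0$. Then the contribution of every pair to $s_h$ vanishes. The pairs containing $x$ give $\Delta=0$ and $A_k\lk\beta=0$. Fix $k$ and keep only the component $A_k$ of $h$; its score is still zero. By (a) and Lemma~\ref{lem:flow}, $\exp(tK)e$ has the law of a translate of $e$. Also $\exp(tK)\beta=\beta$. Hence the image of $\cE_k$ under $\exp\{t(A_k-A_k\T)\}$ satisfies \eqref{gsp2}. It has dimension $u_k$, so it equals $\cE_k$ by minimality. Differentiating at $t=0$ gives $A_k=0$.

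(c) For $h\in\cH_0$, independence gives $\lambda_h(F)=\E s_hF$, and $s_h$ is an $L^2$ limit of test sums. The supremum is therefore $\E s_h^2$. Conversely, suppose the supremum is finite. By scaling, $|\lambda_h(fg)|\le C\|f\|_2\|g\|_2$ for each product. Fixing $g$ and applying Lemma~\ref{lem:score}(c) gives $T_{bc}\kappa(g)\in\cJ_b$ and $T_{cb}\T\delta(g)\in\cV_b$. By Lemma~\ref{lem:score}(b), $\spn(T_{bc})\subseteq\cJ_b$ and $\spn(T_{cb}\T)\subseteq\cV_b$ for all $b\ne c$. Thus $h\in\cH_0$.
\end{proof}

\subsection*{S.3\quad Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor}}

\emph{Part (a).} The gradient at $\beta$ of the criterion for $\bar\beta$ is an average of bounded independent terms. They are centered because $e-e'$ is symmetric and independent of $(X,X')$, so the gradient is $O_p(n^{-1/2})$. On $\{|b-\beta|\le1\}$, the second derivative in a direction $V\in\R^{r\times p}$ is at least
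\[
N^{-1}\sum_j\omega_j\{1+(|e_j-e_j'|+|X_j-X_j'|)^2\}^{-3/2}|V(X_j-X_j')|^2 .
\]
By the law of large numbers and nondegeneracy, this is at least $c|V|^2$ for all $V$ with probability tending to one. Convexity gives $\bar\beta-\beta=O_p(n^{-1/2})$.

The kernel $\Psi$ is bounded and Lipschitz, and $\omega(|X|+|X'|)\le1$. Replacing $\bar\beta$ by $\beta$ therefore changes $\widehat M$ by $O_p(n^{-1/2})$ uniformly in $z$, and leaves an average of bounded independent elements of $L^2(\gamma)$ with mean $M$. Thus $\epsilon=\|\widehat\cL_k-\cL_k\|=O_p(n^{-1/2})$.

Drop the index $k$, and put $\tau=n^{-1/2}$ and $t=|\widehat\cL\widehat A|$. Write $\widehat A-Q=R_0+R_1$, with $R_0\in\ker\cL$ and $R_1\perp\ker\cL$. The normal equation of \eqref{ridge} is
\begin{equation}\label{normal}
\widehat\cL^*\widehat\cL\widehat A+\tau(R_0+R_1)=\tau P .
\end{equation}
Equivalently $\widehat A=\tau(\widehat\cL^*\widehat\cL+\tau)^{-1}I$, so $|\widehat A|\le|I|$ and $c|R_1|\le|\cL\widehat A|\le t+C\epsilon$. Comparing the criterion at $\widehat A$ and at $Q$, and using $P\perp\ker\cL$, we get
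\[
t^2\le C\epsilon^2+2\tau\langle P,R_1\rangle\le C\epsilon^2+C\tau(t+\epsilon).
\]
Hence $t$ and $R_1$ are $O_p(n^{-1/2})$. The inner product of \eqref{normal} with $R_0$ gives $\tau|R_0|^2\le t\epsilon|R_0|$, so $R_0=O_p(n^{-1/2})$ too. Since $I-\widetilde P$ is a projection nearest to $\widehat A$, we have $|\widetilde P-P|\le2|\widehat A-Q|$. This proves (a).

\medskip
\emph{Part (b).} We suppress the superscript $[k]$. Let $\eta=y-y'$ and $\bar d(P)^2=\E\min\{1,|(P-P_k)\eta|^2\}$. For $\|A\|\le1$ we have $\min(1,|Av|^2)\ge|Av|^2/(1+|v|^2)$. Since $y$ is nondegenerate, this gives $|P-P_k|\le Cd_k(P)$ and $|P-P_k|\le C\bar d(P)$. Choose $R$ with $\Pr(|y'|\le R)\ge1/2$. Integrating $\min(1,|Ay|^2)\le2\min(1,|A\eta|^2)+2|Ay'|^2$ over that event gives $d_k\le C\bar d$. It suffices to bound $\bar d(\check P_k)$.

We first show that, for all projections $P$,
\begin{equation}\label{curv}
\E(F_{P_k}-F_P)(\eta)\ge c\,\bar d(P)^2-2|P-P_k|^2 .
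\end{equation}
Let $Q=I-P$, and let $\varphi$ be the characteristic function of $y$. The vectors $\eta_1=P_k\eta$ and $\eta_2=Q_k\eta$ are independent, and $\eta_2$ has characteristic function $|\varphi(Q_kt)|^2$. Choose $t_0>0$ with $|\varphi(t)|^2\ge1/2$ for $|t|\le t_0$. Since $\exp(-|v|^2/2)=\int\cos(t\T v)\gamma(dt)$,
\begin{align*}
\E\exp(-|Q\eta_2|^2/2)-\E\exp(-|Q\eta|^2/2)&=\int|\varphi(Q_kQt)|^2\,\E\{1-\cos(t\T Q\eta_1)\}\,\gamma(dt)\\
&\ge c\,\E\min(1,|Q\eta_1|^2).
\end{align*}
For the inequality, note that $\int_{|t|\le t_0}\{1-\cos(t\T v)\}\gamma(dt)$ is continuous, is positive for $v\ne0$, is of order $|v|^2$ at zero, and has a positive limit at infinity.

With $\sigma=\|P-P_k\|^2\le1$ we have $|Q\eta_2|^2\ge(1-\sigma)|\eta_2|^2$. The inequality $v^{1-\sigma}\le v+\sigma$ on $(0,1]$ then gives $\exp(-|Q\eta_2|^2/2)\le\exp(-|\eta_2|^2/2)+\sigma$. Therefore
\[
\E\exp(-|Q_k\eta|^2/2)-\E\exp(-|Q\eta|^2/2)\ge c\,\E\min(1,|Q\eta_1|^2)-\sigma .
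\]
Add the same inequality with each projection replaced by its complement. Since $|(P-P_k)\eta|^2=|Q\eta_1|^2+|P\eta_2|^2$, we obtain \eqref{curv}.

Next let $Z_n(P)=N^{-1}\sum_j(F_P-F_{P_k})(\eta_j)-\E(F_P-F_{P_k})(\eta)$, where $\eta_j$ again denotes the difference in pair $j$. We claim that
\begin{equation}\label{max}
\E\sup_{\bar d(P)\le\rho}|Z_n(P)|\le C\rho/\sqrt n\qquad\text{for all }\rho>0 .
\end{equation}
From the compact set $\{P-P_k:\bar d(P)\le\rho\}$, choose a basis $V_1,\dots,V_l$ of its span that has maximal volume. By Cramer's rule, every member of the set is a combination of the $V_i$ with coefficients in $[-1,1]$. Each of the two differences of exponentials in $F_P-F_{P_k}$ is thus bounded by $\sum_i\min(1,|V_i\eta|)$, whose $L^2$ norm is at most $r_k^2\rho$. Up to a fixed function, each difference is a monotone transform of a quadratic form in $\eta$, so it ranges over a VC-subgraph class of index bounded in terms of $r$. For such a class, the expected supremum of the centered sample mean is at most $Cn^{-1/2}$ times the $L^2$ norm of a bounding function (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1). This proves \eqref{max}.

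Compare \eqref{refine} at $\check P_k$ and at $P_k$. Using \eqref{curv} and $4|\check P_k-\widetilde P_k|^2\ge2|\check P_k-P_k|^2-4|\widetilde P_k-P_k|^2$, we get
\[
c\,\bar d(\check P_k)^2\le Z_n(\check P_k)+8|\widetilde P_k-P_k|^2 .
\]
Apply \eqref{max} and Markov's inequality on each shell $2^jR<\sqrt n\,\bar d(P)\le2^{j+1}R$, $j\ge0$. This yields
\[
\Pr\{\sqrt n\,\bar d(\check P_k)>R\}\le C/R+\Pr\{16n|\widetilde P_k-P_k|^2>cR^2\},
\]
and (b) follows from (a).

\medskip
\emph{Part (c).} By the principal angle decomposition, there are orthonormal vectors $a_j\in\cE_k$ and $b_j\in\cE_k^\perp$, and angles $\phi_j\in(0,\pi/2]$, such that rotating each plane $\spn(a_j,b_j)$ by $\phi_j$ carries $\cE_k$ to $\spn(P)$. Call this rotation $O$. Moreover $(P-P_k)^2=\sum_j\sin^2\phi_j\,(a_ja_j\T+b_jb_j\T)$. A plane rotation is a product of three shears (Paeth, 1986). Explicitly, $O=(I+N_1)(I+N_2)(I+N_1)$ with
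\[
N_1=-\sum_j\tan(\phi_j/2)\,a_jb_j\T,\qquad N_2=\sum_j\sin\phi_j\,b_ja_j\T,\qquad N_i\T N_i\le(P-P_k)^2 .
\]
Given $(X,P_ky)$, the map $I+N_2$ translates $Q_ke$ by the fixed vector $N_2y$. Given $(X,Q_ky)$, the map $I+N_1$ translates $P_ke$ by $N_1y$. By Lemma~\ref{lem:flow}, translating either vector by $v$ moves its law by at most $C|v|$ in $H$. Each shear therefore moves the law of $(X,y)$ by a squared distance of at most
\[
\E\min(2,C|N_iy|^2)\le Cd_k(P)^2 .
\]
Since $H$ is invariant under invertible maps, the triangle inequality bounds the effect of $O$ by $Cd_k(P)$. The total variation distance between samples is at most $\sqrt n\,H$. The rotated law has envelope $O\cE_k$ by \eqref{gsp2}. \qed

\medskip
\emph{Corollary~\ref{cor}.} Let $s=\|P-P_k\|\le1$, and let $v$ be a unit eigenvector of $P-P_k$ with eigenvalue $\pm s$. Then $d_k(P)^2\ge\Pr(s|Y\bar\times_kv|>1)\ge cs^\alpha$, so (b) gives the rate. Under the upper tail bound, $d_k(P)^2\le\E\min(1,s^2|Y|^2)\le Cs^\alpha$. For $s$ a small multiple of $n^{-1/\alpha}$, part (c) gives two laws whose projections are $s$ apart and whose samples are within total variation $1/2$. Under one of them, any estimator errs by at least $s/2$ with probability at least $1/4$. \qed

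\subsection*{S.4\quad Proof of Proposition~\ref{prop:four}}

Let $O_t$ be the rotation by angle $t$ about $\beta$, and put $\Sigma(t)=O_t\operatorname{diag}(1,2,3)O_t\T$. Let $\mathcal F$ be the set of centered laws with a finite $q$th moment and covariance $a\Sigma(t)$ for some $a\ge1$ and $t\in\R$. It is complete in the metric $\int(1+|e|^q)\,d|F-F'|$. The covariance envelope is the image of the first coordinate plane under $O_t$. Its projection $P(F)$ is continuous on $\mathcal F$.

Suppose $T_n$ is $\sqrt n$-consistent at every $F\in\mathcal F$. Then $\mathcal F$ is the union of the closed sets
\[
\mathcal F_j=\bigl\{F:\ \Pr\nolimits_F\{\|T_n-P(F)\|\le j/\sqrt n\}\ge3/4\text{ for all }n\ge j\bigr\}.
\]
By Baire's theorem, some $\mathcal F_j$ contains a ball around some $F$, with covariance $a\Sigma(t)$, say. Put $t'=t+3j/\sqrt n$, $\epsilon=1/(4n)$ and
\[
V_n=a(1+C/\sqrt n)\Sigma(t')-(1-\epsilon)a\Sigma(t).
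\]
For large $C$, the matrix $V_n$ is positive semidefinite and of order $n^{-1/2}$. The law $F_n=(1-\epsilon)F+\epsilon N(0,V_n/\epsilon)$ lies in $\mathcal F$, at distance $O(n^{q/4-1})\to0$ from $F$. So $F_n\in\mathcal F_j$ for large $n$. But $\|P(F_n)-P(F)\|=\sin(3j/\sqrt n)>2j/\sqrt n$ for large $n$. Membership of both laws in $\mathcal F_j$ then forces their samples to be at total variation distance at least $1/2$, whereas this distance is at most $n\epsilon=1/4$. \qed

\subsection*{S.5\quad Proof of Theorem~\ref{thm:main}}

Let $\zeta,G,D,W$ be the population versions of $\hat\zeta,\widehat G,\widehat D,\widehat W$, with $\zeta,D,W$ evaluated at $\theta$. They depend on $n$ through $L$. Put $\cI^{(n)}=D\T WD$, regarded also as a quadratic form on $\cH$. Since $w(\xi)=\prod_bw(\xi_b)$, each entry of $\zeta$ is a Schwartz function of the form
\begin{equation}\label{prod}
f^L(\xi_b)\,g^L(\xi_c)\prod_{b'\ne b,c}w(\xi_{b'}),\qquad f^L=w\,(f-\mu_f),\quad\mu_f=\frac{\E\{w(\xi_b)f(\xi_b)\}}{\E w(\xi_b)} .
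\end{equation}
The factors are independent, and $f^L$ and $g^L$ are centered. In particular $\E\zeta=0$.

\medskip
\emph{Step 1: the derivative.} Let $R_t=\operatorname{diag}\{I_p,O(th)\}$. At $\theta\oplus th$, block $b$ equals $R_t\xi^t_b$, where
\[
\xi^t=\bigl(X,\ O(th)\T y-(\beta+t\Delta)X\bigr)=\xi-tT\xi+O(t^2|\xi|),
\]
and the weight equals $w(\xi^t)$. Differentiate $G(\theta\oplus th)$ at $t=0$; the Gaussian weight justifies doing so under the expectation. Derivatives that fall on $R_t$ or on a centering constant leave one of the factors $f^L,g^L$ intact and independent of the rest, so they have mean zero. Hence
\begin{equation}\label{Dh}
Dh=-\E\,\partial_{T\xi}\zeta .
\end{equation}
For the same reason, $\E\partial_\nu\zeta=0$ for any constant vector $\nu$. Lemma~\ref{lem:info}(a) then gives
\begin{equation}\label{Ds}
Dh=-\E(\zeta s_h),\qquad h\in\cH_0 .
\end{equation}

\medskip
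\emph{Step 2: no information is lost.} We show that, along any subsequence,
\begin{equation}\label{liminf}
h_n\to h\quad\Longrightarrow\quad\liminf\cI^{(n)}(h_n)\ge\cI(h),
\end{equation}
including when $\cI(h)=\infty$. By the definition of $W$,
\begin{equation}\label{var}
\cI^{(n)}(h)=\max_v\{-2v\T Dh-\E(v\T\zeta)^2-|v|^2/L\}.
\end{equation}
Fix a test sum $F$ whose factors lie in the span of the $f_j$. By bilinearity, for large $n$ there is a vector $v$, of norm independent of $n$, such that $v\T\zeta$ is $F$ with each product $fg$ replaced by \eqref{prod}.

Apply $\partial_{T\xi}$ to \eqref{prod} and expand over the parts of $T$. Only $T_{bc}$ and $T_{cb}$ affect both centered factors, so the mean is
\[
\bigl\{\delta(f^L)\T T_{bc}\,\kappa(g^L)+\delta(g^L)\T T_{cb}\,\kappa(f^L)\bigr\}\prod_{b'\ne b,c}\E w(\xi_{b'}).
\]
Since $\E f=0$ and $|z|^2f(z)$ is bounded, $\mu_f=\E\{(w-1)f\}/\E w=O(L^{-2})$. Also $|z|w(z)\le L$ and $|\nabla w|\le1/L$. It follows, with no moment condition, that $\kappa(f^L)\to\kappa(f)$, that $\delta(f^L)\to\delta(f)$, and that $f^L\to f$ boundedly. By \eqref{Dh}, $-v\T Dh_n\to\lambda_h(F)$, and $\E(v\T\zeta)^2\to\E F^2$. So \eqref{var} gives $\liminf\cI^{(n)}(h_n)\ge2\lambda_h(F)-\E F^2$.

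Restricted to a block, the centered elements of the span of the $f_j$ are dense in $\cS_0$. The maps $\kappa$ and $\delta$ and the $L^2$ norm are continuous on $\cS$. The inequality therefore extends to all test sums, and Lemma~\ref{lem:info}(c) gives \eqref{liminf}. By Lemma~\ref{lem:info}(b) and compactness of the unit sphere, the smallest eigenvalue of $\cI^{(n)}$ is bounded away from zero for large $n$.

\medskip
\emph{Step 3: linearization.} Write $O^*(a_n)$ for a quantity that is $O_p(L^Ca_n)$ for some $C$. The map $A_k\mapsto O_kP_kO_k\T$ is a smooth chart for the projections of rank $u_k$ near $P_k$. By Theorem~\ref{thm:rate}(a), with probability tending to one, $\tilde\theta=\theta\oplus\tilde h$ with $\tilde h=O_p(n^{-1/2})$. Let $\widetilde O_k$ be the rotations of $\tilde h$. The map
\[
\iota(\Delta,A_1,\dots,A_m)=\bigl(O(\tilde h)\Delta,\ \widetilde O_1A_1\widetilde O_1\T,\dots,\widetilde O_mA_m\widetilde O_m\T\bigr)
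\]
is an isometry from $\cH$ onto the directions at $\tilde\theta$, within $O_p(n^{-1/2})$ of the identity. With $h^*=-\iota\tilde h$ we have $\theta=\tilde\theta\oplus h^*$.

Regard the $\Pi_a$ as polynomials in the projections, so that \eqref{zeta} is defined for all $\vartheta$ within distance one of $\theta$. On this ball, the functions $w$, $wf_j$ and $wf_jf_l$, and their first two derivatives in $\vartheta$, are bounded by $C(1+|\xi|)^4w(\xi)\le CL^4$. The denominator $\En w$ is at least $\En\exp\{-(|X|+|e|)^2\}$, which has a positive limit. The number of entries is polynomial in $L$, and $\|W\|,\|\widehat W\|\le L$. Chebyshev's inequality at $\theta$, and Taylor's theorem between $\theta$ and $\tilde\theta$, therefore give
\begin{gather*}
\widehat D\iota=D+O^*(n^{-1/2}),\qquad\widehat W=W+O^*(n^{-1/2}),\\
\widehat G(\tilde\theta)+\widehat Dh^*=\widehat G(\theta)+O^*(n^{-1})=\En\zeta+O^*(n^{-1}).
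\end{gather*}
The last equality holds because the entries of $\En\zeta-\widehat G(\theta)$ are $(\En w)(\hat\mu_{bj}-\mu_{bj})(\hat\mu_{cl}-\mu_{cl})$.

Insert these expansions in \eqref{onestep} and use the eigenvalue bound of Step~2. This gives
\[
\iota^{-1}(\hat h-h^*)=\En\phi_n+O^*(n^{-1}),\qquad\phi_n=-(\cI^{(n)})^{-1}D\T W\zeta .
\]
Both $\hat h$ and $h^*$ are $O^*(n^{-1/2})$. Expanding $\tilde\theta\oplus\hat h$ and $\tilde\theta\oplus h^*$, we obtain
\begin{equation}\label{lin}
\hat\beta-\beta=\dot\beta(\En\phi_n)+o_p(n^{-1/2}).
\end{equation}

\medskip
\emph{Step 4: the limit.} Let $h_1,h_2,\dots$ be an $\cI$-orthonormal basis of $\cH_0$, and put $\phi=\sum_ih_is_{h_i}$. By \eqref{Ds}, $\E(\phi_ns_h)=h$ for $h\in\cH_0$. So $\phi$ is the $L^2$ projection of $\phi_n$ onto the span of the scores. Also $\E\phi_n\phi_n\T\le(\cI^{(n)})^{-1}$, because $\E\zeta\zeta\T\le W^{-1}$. Hence, for $v\in\cH$,
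\begin{equation}\label{squeeze}
0\le\E(v\T\phi_n-v\T\phi)^2\le v\T(\cI^{(n)})^{-1}v-\E(v\T\phi)^2 .
\end{equation}
Now $v\T(\cI^{(n)})^{-1}v=\max_h\{2v\T h-\cI^{(n)}(h)\}$, and the maximizers are bounded. By \eqref{liminf}, the upper limit of this quantity is at most
\[
\sup_h\{2v\T h-\cI(h)\}=\sum_i(v\T h_i)^2=\E(v\T\phi)^2 .
\]
So \eqref{squeeze} shows that $\phi_n\to\phi$ in $L^2$ and that $(\cI^{(n)})^{-1}\to\sum_ih_ih_i\T$. Both $\phi_n$ and $\phi$ are centered, so \eqref{lin} becomes
\begin{equation}\label{asylin}
\hat\beta-\beta=\En\dot\beta(\phi)+o_p(n^{-1/2}).
\end{equation}
The central limit theorem gives a normal limit with covariance $\sum_i\vect\dot\beta(h_i)\vect\dot\beta(h_i)\T$. Since $\cI$ is additive over $\Delta,A_1,\dots,A_m$, the basis can be chosen separately for each component. The $\Delta$ component contributes $S_x^\dagger\otimes J_\emptyset^\dagger$, and we obtain \eqref{Ustar}. The convergence of $(\cI^{(n)})^{-1}$ and Step~3 give $\widehat U\to U_*$. This proves (a).

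\medskip
\emph{Step 5: the lower bound.} Write $h\in\cH_0$ as $h'+h''$ with $h'=(\Delta,0,\dots,0)$; both parts lie in $\cH_0$. In the coordinates $(X,y)$, their vector fields in Lemma~\ref{lem:info}(a) are $(0,\Delta X-\nu')$ and $(0,Ky-\nu'')$. Following the first flow and then the second, each for time $t$, maps $y$ to
\[
O(th)(\beta+t\Delta)X+O(th)e+\text{constant}.
\]
Let $\PP_{t,h}$ be the resulting law. It has the structure stated in (b). With $U_t'$ and $U_t''$ the unitary maps of the two flows, Lemma~\ref{lem:flow} gives
\[
\frac{\sqrt{\PP_{t,h}}-\sqrt\PP}t=U_t''\,\frac{U_t'\sqrt\PP-\sqrt\PP}t+\frac{U_t''\sqrt\PP-\sqrt\PP}t\ \longrightarrow\ \frac12s_h\sqrt\PP .
\]
So the paths are differentiable in quadratic mean, and their scores form a linear space. The coefficient has derivative $\dot\beta(h)=\E\{\dot\beta(\phi)s_h\}$ along them. Hence $\dot\beta(\phi)$ is its efficient influence function, with covariance $U_*$.

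For a differentiable parameter and a linear tangent set, the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21) is exactly the inequality in (b). By \eqref{asylin} and Le Cam's third lemma, $\sqrt n\,\vect(\widehat B-B_{1/\sqrt n,h})\to N(0,U_*)$ under $\PP_{1/\sqrt n,h}$. This gives equality for bounded continuous $\ell$. \qed

\subsection*{S.6\quad Proof of Theorem~\ref{thm:comp}}

Define $s_h^N$ like $s_h$, with $\psi_b$ replaced by $S_b^\dagger\xi_b^\circ$. The calculation in Lemma~\ref{lem:info}(a) shows that $\cI^N(h)=\E(s_h^N)^2$ is \eqref{Isum} with $J_b$ replaced by $S_b^\dagger$. Since $\Sigma$ is block diagonal,
\begin{equation}\label{IN}
\cI^N(h)=\tr\{\dot\beta(h)\T\Sigma^{-1}\dot\beta(h)\Sigma_X\}+\{\tr(K\T\Sigma^{-1}K\Sigma)+\tr K^2\}.
\end{equation}
The second term is the variance of the part of $s_h^N$ coming from pairs of error blocks, so it is nonnegative. Lemma~\ref{lem:score}(a) with $u=S_b^\dagger v$, and the Cauchy--Schwarz inequality, give $v\T J_bv\ge v\T S_b^\dagger v$ on $\cJ_b$. Thus $\cI\ge\cI^N$, and for every $v$,
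\begin{equation}\label{order}
v\T U_*v=\sup_h\{2v\T\vect\dot\beta(h)-\cI(h)\}\le\sup_h\{2v\T\vect\dot\beta(h)-\cI^N(h)\}\le v\T U\OLS v .
\end{equation}

\emph{Part (a).} Under the further assumptions, the $\cE_k$ are the covariance envelopes. They are then also the envelopes of the normal law with covariance $\Sigma$, whose information is $\cI^N$. So $\cI^N$ is positive definite by Lemma~\ref{lem:info}(b).

Let $\widehat S$ and $\widehat S_X$ be the sample covariances of the least squares residuals and of $X$. Up to constants, the negative log likelihood at $(b,V)$ is
\[
\{\tr(V^{-1}\widehat S)-\log\det(V^{-1}\widehat S)-r\}+\tr\{V^{-1}(b-\hat\beta\OLS)\widehat S_X(b-\hat\beta\OLS)\T\}.
\]
It is coercive when $\widehat S,\widehat S_X>0$, so a constrained minimizer exists. Both terms are nonnegative and tend to zero at $(\beta,\Sigma)$, hence also at the minimizer. The fitted coefficient and covariance are therefore consistent. Any limit point of the fitted mode-$k$ subspaces has dimension $u_k$, reduces $\Sigma_k$ and contains $\spn(B_{(k)})$, so it equals $\cE_k$.

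The fit can thus be written as $\theta\oplus h_n$ with covariance $O(h_n)V_nO(h_n)\T$. Here $h_n\to0$, $V_n\to\Sigma$, and $V_n$ is separable and block diagonal. Replacing $h_n$ by any $h$ preserves feasibility and the determinant. So, with centered data, $h_n$ minimizes
\[
h\mapsto\En\bigl|V_n^{-1/2}\{O(h)\T y-(\beta+\Delta)X\}\bigr|^2 .
\]
This function depends smoothly on $h$, $V_n$ and the sample second moments. It converges locally uniformly with its derivatives, and a second order expansion shows that the limit is $r+\cI^N(h)+o(|h|^2)$.

Its derivative at zero in direction $h$ is $-2\En[e\T V_n^{-1}\{Ke+\dot\beta(h)X\}]$. Since $V_n$ is block diagonal and $T_{bb}=0$, this involves only sample covariances between \emph{different} blocks. By independence these products have finite variance, so the derivative equals $-2\En s_h^N+o_p(n^{-1/2})$. It follows that $\sqrt n\,h_n\to N\{0,(\cI^N)^{-1}\}$.

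With $A_k=\Gamma_{0k}Z\Gamma_k\T$, the mode-$k$ part of \eqref{IN} is
\[
\tr(Z\T\Omega_{0k}^{-1}ZC_k)+\frac r{r_k}\bigl\{\tr(Z\T\Omega_{0k}^{-1}Z\Omega_k)+\tr(Z\T\Omega_{0k}Z\Omega_k^{-1})-2|Z|^2\bigr\}.
\]
The $\Delta$ part has inverse $U_\Gamma$, and there are no cross terms. The delta method gives (a).

\medskip
\emph{Part (b).} By (a), the second supremum in \eqref{order} is $v\T U\ENV v$, which proves the ordering. For normal errors $\cI=\cI^N$. Conversely, suppose $U_*=U\ENV$. Multiplying on both sides by $I_p\otimes\Pi_\emptyset$ gives $J_\emptyset^\dagger=S_\emptyset$. Lemma~\ref{lem:score}(a) then gives $\E|\psi_\emptyset-S_\emptyset^\dagger\xi_\emptyset^\circ|^2=0$. Hence the law of $\xi_\emptyset^\circ$, multiplied by $\exp(z\T S_\emptyset^\dagger z/2)$, has zero distributional gradient on $\spn(\Pi_\emptyset)$. It is a multiple of Lebesgue measure there, so the material error is normal. \qed

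\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, J., Goyal, N., Nandi, A. and Rademacher, L. (2015). Heavy-tailed independent component analysis. arXiv:1509.00727.

Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.

Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. \emph{Ann. Statist.} 34, 2825--2855.

Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statist. Sinica} 20, 927--960.

Davis, R. A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.} 40, 145--180.

Ding, S. and Cook, R. D. (2018). Matrix variate regressions and envelope models. \emph{J. R. Stat. Soc. B} 80, 387--408.

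Forzani, L. and Su, Z. (2021). Envelopes for elliptical multivariate linear regression. \emph{Statist. Sinica} 31, 301--332.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.

Kolda, T. G. and Bader, B. W. (2009). Tensor decompositions and applications. \emph{SIAM Rev.} 51, 455--500.

Koul, H. L. and Susarla, V. (1983). Adaptive estimation in linear regression. \emph{Statist. Decisions} 1, 379--400.

Li, L. and Zhang, X. (2017). Parsimonious tensor response regression. \emph{J. Amer. Statist. Assoc.} 112, 1131--1146. Theorem numbers refer to arXiv:1501.07815.

Ma, L., Kang, H. and Liu, L. (2022). Semiparametric efficient dimension reduction in multivariate regression with an inner envelope. arXiv:2205.11573.

Maehara, T. and Murota, K. (2011). Algorithm for error-controlled simultaneous block-diagonalization of matrices. \emph{SIAM J. Matrix Anal. Appl.} 32, 605--620.

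Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics} 38, 301--339.

Paeth, A. W. (1986). A fast algorithm for general raster rotation. \emph{Graphics Interface '86}, 77--81.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, N. and Zhang, X. (2024). Robust and covariance-assisted tensor response regression. \emph{Stat. Interface} 17.

Wang, N., Zhang, X. and Mai, Q. (2023). High-dimensional tensor response regression using the $t$-distribution. arXiv:2306.12125.

Yeredor, A. (2000). Blind source separation via the second characteristic function. \emph{Signal Process.} 80, 897--902.

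Zhang, X. and Mai, Q. (2018). Model-free envelope dimension selection. \emph{Electron. J. Stat.} 12, 2193--2216.

\endgroup
\end{document}
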